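\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Gr}{G^{\mathrm r}}
\newcommand{\Ga}{G^{\mathrm a}}

\begin{document}
\title[Relativistic Quantum Diffusion, Filtering and Collapse]{Relativistic Quantum Diffusion, Filtering and Collapse of the Sine-Gordon Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Poincar\'e covariant nondemolition observation in space-time white noise is constructed for an interacting quantum field. This is the sine-Gordon field in $1+1$ dimensions, with potential $-g\cos a\phi$, $0<a^2<4\pi$, and arbitrary coupling $g$. There is no ultraviolet or volume cutoff.

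The filtering problem is solved for bounded regions of observation. The initial state is a Fock vector displaced by a continuous classical wave. The a posteriori state is again a pure state of this kind, but almost surely it lies outside the initial representation.

Continuous collapse is proved in infinite volume when the coupling is small compared with the precision $\lambda$ of the observation, $|g|\le c\lambda^{1-a^2/8\pi}$. On local Weyl operators the a posteriori state approaches a displaced pure Gaussian state with imaginary squared mass $-i\lambda/2$. The rate is polynomial and uniform over all these initial states.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Quantum filtering theory explains the collapse of a quantum state as conditioning on the output of a nondemolition measurement. Belavkin \cite{Bel} formulated it for flows over an arbitrary $*$-algebra, so that the noise need not be generated by operators in the Hilbert space of the system. He also showed that continuous observation drives a Gaussian free particle to an a posteriori stationary state; for general initial states see \cite{BDK}. It is natural to ask whether such a theory exists for an interacting relativistic field, and whether it still produces collapse.

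Let us first recall the particle, with $\hbar$ and the mass equal to one. Its coordinate $q$ and the output signal $Y$ obey
\[
\ddot q=\xi,\qquad Y=\sqrt\lambda\,q+w,\qquad [\xi(t),w(t')]=i\sqrt\lambda\,\delta(t-t').
\]
Taken separately, the force $\xi$ and the error $w$ are classical white noises of intensities $\lambda/4$ and $1$. Their commutator makes the output commute with itself and with the later values of $q$. The a posteriori wave function approaches a displaced copy of $e^{-\omega q^2/2}$, where $\omega^2=-i\lambda/2$.

Since space-time white noise is Lorentz invariant, the counterpart of these equations for the sine-Gordon field is
\begin{equation}\label{main}
\begin{gathered}
\Box\phi+ga\sin a\phi=\xi,\qquad Y=\sqrt\lambda\,\phi+w,\\
[\xi(x),w(x')]=i\sqrt\lambda\,\delta(x-x').
\end{gathered}
\end{equation}
Formal stochastic Schr\"odinger equations with such a noise were proposed in 1990 by Di\'osi \cite{Dio} and by Ghirardi, Grassi and Pearle \cite{GGP}. They feed energy into every mode at the same rate, and were largely set aside because of the resulting divergence \cite{Pea}.

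In this article we solve (\ref{main}) in $1+1$ dimensions for $0<a^2<4\pi$, all real $g$ and all $\lambda>0$. The solution is local and covariant, and it satisfies the nondemolition principle in causal form (Theorem~1). We then find the a posteriori states for a bounded region of observation, starting from any Fock vector displaced by a continuous classical wave. They are pure. The divergence appears as an explicit classical wave, linear in the output, which carries them out of the initial representation (Theorem~2). So there is no stochastic Schr\"odinger equation in that representation, and the algebraic generality of \cite{Bel} is needed.

The main result is Theorem~3. If $|g|\le c\lambda^{1-a^2/8\pi}$, the field on the whole line collapses, in a local sense, to a displaced Gaussian state with $\omega(k)^2=k^2-i\lambda/2$. The error bound is the same for all the initial states above.

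The proof rests on two facts. First, the interaction integrated over a null rectangle is a bounded operator. Second, its bound, like the strength of the noise, depends only on the area of the rectangle. A single estimate can therefore be repeated on ever longer and thinner rectangles along a light ray. This shows that the noise destroys the coherence on which the interaction depends.

We do not treat $a^2\ge4\pi$, and we do not know whether the collapse persists at strong coupling. Nor do we claim finite energy production or a stable vacuum, which meet the obstruction described in \cite{Myr}. The operator estimates are proved in the Appendix.

Later relativistic collapse models have changed the problem by introducing auxiliary fields \cite{Bed}, coloured noise \cite{Til,GDC} or discrete flashes \cite{Pic}. A covariant theory of probe fields coupled in compact regions is given in \cite{FV}. For the free boson field, the stationary covariance was found from the Riccati equation in \cite{MRB}. The unobserved sine-Gordon model was constructed in real time by convergent perturbation series in \cite{BR,BFR}, and that method was applied to a stochastic sine-Gordon equation in \cite{BDR}. We know of no earlier construction of a covariant diffusive filter for an interacting field, and of no collapse theorem for one.

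\section{Relativistic diffusion and nondemolition measurement}

\noindent\textbf{2.1. Basic notation.}
A point $x=(t,r)$ has null coordinates $u=t-r$, $v=t+r$. Thus $\Box=4\partial_u\partial_v$ and $\dd x=\frac12\dd u\,\dd v$, and $x$ causally precedes $x'$ when $u\le u'$ and $v\le v'$. The causal past and future of a set $E$ are written $E^\downarrow$ and $E^\uparrow$.

A \emph{past set} is a set $D=D^\downarrow$. A \emph{region} is a bounded set which is the difference of two past sets. A \emph{rectangle} is a region $Q=I\times J=(u_0,u_1]\times(v_0,v_1]$, and $|Q|=|I||J|$. The retarded and advanced inverses of $\Box$ are
\[
\Gr h(x)=\frac12\int_{x^\downarrow}h,\qquad \Ga h(x)=\frac12\int_{x^\uparrow}h .
\]
The interaction and the observation act in an open set $\Gamma=\Gamma^\uparrow$ for which every $x^\downarrow\cap\Gamma$ is bounded, for example $\{t>0\}$ or a forward light cone. Throughout,
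\[
0<a^2<4\pi,\qquad \alpha=1-a^2/8\pi\in(\tfrac12,1),\qquad \lambda>0,\qquad g\in\R .
\]

The free massless field is $\phi_0(x)=X_+(u)+X_-(v)$. Here $X_\pm$ are two independent chiral fields, acting irreducibly in a Fock space $\mathrm F$, with two-point function
\begin{equation}\label{two}
\mathcal W(u,u')=-\frac1{4\pi}\log\big(0+i(u-u')\big)+\varrho(u,u').
\end{equation}
The function $\varrho$ is smooth, real and symmetric. Translations and boosts are unitarily implemented in $\mathrm F$ (Appendix~1). We denote by $\mathcal A$ the Weyl algebra generated by $e^{iX_\pm(f)}$ with real $f\in C_c^\infty(\R)$.

\medskip\noindent\textbf{Definition 1.}
An \emph{initial state} is a pair $(\psi,\zeta)$, where $\psi\in\mathrm F$ is a unit vector and $\zeta=(\zeta_+,\zeta_-)$ consists of two continuous real functions on $\R$. It stands for the pure state of $\mathcal A$ obtained by replacing $X_\pm$ with $X_\pm+\zeta_\pm$ and taking the expectation in $\psi$.
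\medskip

The noise acts in the Fock space $\mathcal F$ over $L^2(\R^2)$, with vacuum $\delta_\emptyset$. Its self-adjoint field operators $N(\eta)$ satisfy $N(\eta)\delta_\emptyset=\eta$ and $[N(\eta),N(\eta')]=2i\im(\eta|\eta')$. From now on $h$ denotes a real square-integrable function on $\Gamma$ with bounded support. We put
\[
w(h)=N(h),\qquad \xi(h)=-\tfrac12\sqrt\lambda\,N(ih).
\]
Expectations $\E$ are taken in the vector $\Psi=\psi\otimes\delta_\emptyset$ of $\mathcal H=\mathrm F\otimes\mathcal F$. Except in Section~3, we regard $\mathcal H$ as the space of square-integrable $\mathrm F$-valued functions of the classical white noise $\xi$.

\medskip\noindent\textbf{2.2. The linear diffusion.}
For $g=0$ the solution of (\ref{main}) is
\begin{gather*}
\phi_1=\phi_0+z,\qquad z(x)=\zeta_+(u)+\zeta_-(v)+\tfrac12\xi(1_{x^\downarrow\cap\Gamma}),\\
Y_1(h)=\sqrt\lambda\,\phi_1(h)+w(h).
\end{gather*}
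The classical field $z$ is continuous. On a rectangle $Q$ it splits as
\begin{equation}\label{split}
z(u,v)=z(u,v_0)+z(u_0,v)-z(u_0,v_0)+z_Q(u,v).
\end{equation}
The first three terms depend only on the noise outside $Q$, and the last only on the noise inside $Q$. If $Q\subset\Gamma$, then $z_Q$ is a Brownian sheet of variance $\lambda(u-u_0)(v-v_0)/32$.

A \emph{Cauchy datum} is a distribution $\rho$ with support in $\Gamma$ which, in some Lorentz frame, acts as
\begin{equation}\label{datum}
\phi\longmapsto\phi(T,f)=\int\big(f_0(r)\phi(T,r)+f_1(r)\dot\phi(T,r)\big)\,\dd r
\end{equation}
with real $f_0,f_1\in C_c^\infty(\R)$. Every real linear combination $L$ of the operators $\phi_1(\rho)$, $\phi_1(h)$, $w(h)$, $\xi(h)$ has a scalar commutator $[L,\phi_1(x)]=-i\varphi_L(x)$. Explicitly, $\varphi_{\xi(h)}=0$ and
\begin{equation}\label{shift}
\varphi_{\phi_1(\rho)}=(\Ga-\Gr)\rho,\qquad
\varphi_{w(h)}=\sqrt\lambda\,\Gr h,\qquad
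\varphi_{Y_1(h)}=\sqrt\lambda\,\Ga h .
\end{equation}
In the last formula the retarded parts have cancelled. The same cancellation gives $[Y_1(h),Y_1(h')]=0$.

\medskip\noindent\textbf{2.3. The interaction.}
As is usual for singular stochastic equations \cite{DPD}, we build the nonlinear dynamics around the linear solution. Let $V_\pm$ be the renormalised exponentials $e^{iaX_\pm}$. It is shown in Appendix~2 that
\begin{equation}\label{bound}
\|V_\pm(f)\|\le C_0|I|^{\alpha-1/2}\|f\|_2,\qquad f\in L^2(I),
\end{equation}
where $C_0$ depends only on $a$. For a region $E\subset\Gamma$, the action $g\int_E\cos a\phi_1\,\dd x$ is defined as
\[
A(E)=\frac g4\iint_E e^{iaz(u,v)}V_+(u)V_-(v)\,\dd u\,\dd v+\text{adjoint}.
\]
Cover $E$ by a grid of rectangles $c$, and form the product
\begin{equation}\label{prod}
\prod_c\exp\{iA(E\cap c)\}
\end{equation}
with later cells to the left. With a null segment $e=I\times\{v\}$ we associate the operator
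\[
P(e)=V_+\big(e^{iaz(\cdot,v)}1_I\big),\qquad \|P(e)\|\le C_0|I|^\alpha .
\]

\medskip\noindent\textbf{Proposition 1.}
For almost every $\xi$ and every region $E\subset\Gamma$, the operator $A(E)$ is bounded in $\mathrm F$. As the mesh tends to zero, the products (\ref{prod}) converge in norm to a unitary $S(E)=S(E)[z]$, which depends only on $z|_E$. It has the following properties.
\begin{itemize}
\item[(i)] $S(E)=S(E\setminus D)S(E\cap D)$ for every past set $D$. The operators of spacelike separated regions commute.
\item[(ii)] $e^{iL}S(E)[z]e^{-iL}=S(E)[z+\varphi_L]$.
\item[(iii)] If $\varphi$ is real and smooth, or is one of the functions $\varphi_L$, then $s\mapsto S(E)[z+s\varphi]$ is norm differentiable at $0$. For $|s|\le1$ the difference quotients are bounded by a random variable with all moments finite.
\item[(iv)] Let $\frac12<\nu\le\alpha$ and $E\subset Q=I\times J$. Let $\Phi\in\mathcal H$ depend only on the noise outside $Q$. Suppose that $\|P(e)\Phi\|$ and $\|P(e)^*\Phi\|$ are at most $m|I'|^\nu$ for all segments $e=I'\times\{v_0\}$ with $I'\subset I$. Then
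\begin{equation}\label{vector}
\|(S(E)-1)\Phi\|\le C\,m\,|g|\,(1+|g||Q|^\alpha)\,|I|^\nu|J|^\alpha ,
\end{equation}
where $C$ depends only on $a$, $\nu$ and $\lambda|Q|$.
\end{itemize}
The proof is given in Appendix~3--5. For a past set $D$ with $D\cap\Gamma$ bounded we write $S_D=S(D\cap\Gamma)$.

\medskip\noindent\textbf{2.4. The observed field.}
Let $\varphi$ be the product of $1_D$ with a function as in (iii). The force $ga\int\varphi\sin a\phi\,\dd x$ is defined by Bogoliubov's formula
\[
F(\varphi)=i\,S_D^*\,\frac{\dd}{\dd s}S_D[z+s\varphi]\Big|_{s=0}.
\]
By (i), it is not affected by the interaction outside $D$.

\medskip\noindent\textbf{Definition 2.}
The \emph{interacting field} is $\phi(h)=\phi_1(h)-F(\Ga h)$, and likewise with a Cauchy datum $\rho$ in place of $h$. It is defined on the span of the exponential vectors of $\mathcal H$. The \emph{output} is
\[
Y(h)=S_D^*Y_1(h)S_D ,
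\]
where $h$ vanishes outside $D$.

\begin{theorem}
Let $0<a^2<4\pi$, $g\in\R$ and $\lambda>0$.
\begin{itemize}
\item[(a)] The output does not depend on $D$. On exponential vectors,
\[
\phi(\Box f)+F(f)=\xi(f),\qquad Y(h)=\sqrt\lambda\,\phi(h)+w(h),
\]
for every real $f\in C_c^\infty(\Gamma)$ and every $h$.
\item[(b)] Each $\phi(\rho)$ has the self-adjoint extension $S_D^*\phi_1(\rho)S_D$ with $D=(\supp\rho)^\downarrow$. These extensions satisfy the Weyl relations on each spacelike line, and commute at spacelike separation.
\item[(c)] The self-adjoint operators $Y(h)$ commute with one another. The operator $Y(h)$ commutes with $\phi(\rho)$ whenever $h$ vanishes on $(\supp\rho)^\uparrow$.
\item[(d)] Each proper orthochronous Poincar\'e transformation is implemented by a unitary in $\mathcal H$. This unitary carries $\phi$ and $Y$ into the fields constructed from the transformed $\Gamma$ and $\zeta$.
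\end{itemize}
Commutation is meant in the sense of spectral projections.
\end{theorem}

\textsc{Proof.}
Call $D$ \emph{adapted} to $Y_1(h)$ if $h=0$ outside $D$. Call it adapted to $\phi_1(\rho)$ if $D\cap(\supp\rho)^\uparrow=\supp\rho$. If $D$ and $D'$ are adapted to $L$, so is $D\cap D'$, and (\ref{shift}) shows that $\varphi_L=0$ on $D\setminus D'$ and on $D'\setminus D$. By (i) and (ii), $S_D^*LS_D$ is therefore the same for all adapted $D$.

For an exponential vector $\Phi$, differentiate the identity
\[
e^{isL}S_D\Phi=S_D[z+s\varphi_L]\,e^{isL}\Phi
\]
at $s=0$. This is allowed by (iii) and dominated convergence. It gives
\[
S_D^*LS_D\Phi=\big(L-F(1_D\varphi_L)\big)\Phi .
\]
For $L=Y_1(h)$ this is the second equation in (a). For $L=\phi_1(\rho)$ it is the first assertion in (b). The first equation in (a) follows from $\Ga\Box f=f$ and $\phi_1(\Box f)=\xi(f)$.

Each pair of observables in (b) and (c) has a common adapted set, namely the past of the set on which their test functions are carried. Their relations are thus obtained from those of $\phi_1$ and $Y_1$ by one unitary conjugation.

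Under a boost, $V_+$ and $V_-$ acquire reciprocal factors (Appendix~2), so $V_+V_-$ is a scalar field. The measure $\dd x$, the causal order and the class of rectangular grids are invariant. Hence $z$, $A$ and $S$ are covariant, which proves (d).

\section{Relativistic diffusion and filtering}

\noindent\textbf{3.1. The flow.}
Let $D$ be a past set such that $E=D\cap\Gamma$ is bounded and has interior points. Put
\[
X_+^D(u)=X_+(u)+\zeta_+(u)+\frac14\int_E\sgn(u-u')\,\xi(\dd x'),
\]
and define $X_-^D(v)$ in the same way. The map
\[
\iota_D:\ e^{iX_\pm(f)}\longmapsto S_D^*\,e^{iX_\pm^D(f)}S_D
\]
is a $*$-representation of $\mathcal A$. It is the flow of \cite{Bel}, with past sets in place of times. If $D$ is adapted to $\phi_1(\rho)$, it takes $e^{i\phi_0(\rho)}$ to $e^{i\phi(\rho)}$.

Let $\mathcal B_D$ be the commutative von Neumann algebra generated by the output in $E$. It commutes with $\iota_D(\mathcal A)$, since $[X_\pm^D(f),Y_1(h)]=0$ for $h\in L^2(E)$. The conditional expectations $\E[\iota_D(X)|\mathcal B_D]$, $X\in\mathcal A$, therefore exist, and they define the \emph{a posteriori state}.

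\medskip\noindent\textbf{3.2. The a posteriori state.}
Denote by $\mathbf P$ the law of standard white noise $y$ on $E$, and put
\begin{equation}\label{wave}
\zeta_+^y(u)=\sqrt\lambda\int_E\re\mathcal W(u,u')\,y(\dd x'),
\end{equation}
with the same formula for $\zeta_-^y(v)$. An increment of this Gaussian process has variance locally bounded by a multiple of its length. So $\zeta_\pm^y$ are almost surely continuous. They depend neither on $g$ nor on the initial state.

\begin{theorem}
Let $0<a^2<4\pi$, $g\in\R$ and $\lambda>0$, and fix $\zeta$ and $D$ as above. There is a linear isometry $\psi\mapsto\widehat\psi$ from $\mathrm F$ into $L^2(\mathbf P;\mathrm F)$ with the following properties for every initial state $(\psi,\zeta)$.
\begin{itemize}
\item[(a)] The output in $E$ has the law $\|\widehat\psi(y)\|^2\,\mathbf P(\dd y)$.
\item[(b)] The a posteriori state is the pure state $\big(\widehat\psi(y)/\|\widehat\psi(y)\|,\ \zeta+\zeta^y\big)$.
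\item[(c)] Almost surely this state is not given by any density operator in the initial representation $X_\pm+\zeta_\pm$.
\end{itemize}
\end{theorem}

\textsc{Proof.}
Only the noise over $L^2(E)$ takes part. Let $\mathfrak h$ be the one-particle space of $\mathrm F$, and let $R(\eta)$, $\eta\in\mathfrak h$, be its field operators, normalised like $N$. Write $\phi_0(h)=R(Kh)$, where $K:L^2(E)\to\mathfrak h$ is complex linear. By (\ref{two}), $K^*K$ has a square-integrable kernel. Hence $K$ belongs to the Schatten class of order four, and any product containing two factors $K$ or $K^*$ is Hilbert--Schmidt. The operator $\Ga$ on $L^2(E)$ is also Hilbert--Schmidt.

Apart from the term $\zeta$, the fields $X_\pm^D$ are
\[
R^D(\eta)=R(\eta)-\sqrt\lambda\,N(i\im K^*\eta).
\]
The triple $(R^D,Y_1,\xi)$ has the same commutators as $(R,w,\xi)$. For real $h$ define
\begin{align*}
\widehat R(\eta)&=R^D(\eta)-\sqrt\lambda\,Y_1(\re K^*\eta),\\
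\widehat N(h)&=Y_1(h),\\
\widehat N(ih)&=N(ih)+\sqrt\lambda\,R^D(iKh)+\tfrac\lambda2\,Y_1(\im K^*Kh).
\end{align*}
These have the same commutators as $(R,N)$. Only two cases need checking. The commutator $[\widehat R(\eta),\widehat N(ih)]$ consists of the two terms $\pm2i\sqrt\lambda\re(\eta|Kh)$. The commutator $[\widehat N(ih),\widehat N(ih')]$ consists of the two terms $\pm2i\lambda\im(Kh|Kh')$. Both therefore vanish.

Each of the two substitutions is triangular with unit diagonal. Together they give a bounded invertible symplectic map of $\mathfrak h\oplus L^2(E)$, followed by a scalar displacement. The displacement is a bounded functional, because $\zeta_++\zeta_-$ is square integrable on $E$. Up to this displacement and Hilbert--Schmidt terms,
\[
\widehat R(\eta)=R(\eta)-\sqrt\lambda\,N(K^*\eta),\qquad
\widehat N(\eta')=N(\eta')+\sqrt\lambda\,R(K\eta')
\]
for all $\eta\in\mathfrak h$ and all complex $\eta'\in L^2(E)$. This part of the map is complex linear.

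Shale's theorem \cite{Sha} states that a bounded invertible symplectic map is unitarily implemented in Fock space if and only if its antilinear part is Hilbert--Schmidt. A bounded displacement is implemented by a Weyl operator. So there is a unitary $U$ with $\widehat R=U^*RU$ and $\widehat N=U^*NU$. It satisfies
\[
UY_1(h)U^*=w(h),\qquad UR^D(\eta)U^*=R(\eta)+\sqrt\lambda\,w(\re K^*\eta).
\]
Now diagonalise $w$, so that the Hilbert space becomes $L^2(\mathbf P;\mathrm F)$. The last term becomes the displacement (\ref{wave}). Assertions (a) and (b) follow with $\widehat\psi=US_D\Psi$.

For (c), note first that $\operatorname{tr}K^*K=\infty$. Indeed, cut a square inside $E$ into $n^2$ equal squares. By (\ref{two}), their normalised indicators contribute an amount of order $\log n$ to the trace.

Choose a real orthonormal basis $\eta_j$ of $\mathfrak h$ among the vectors of the test functions defining $\mathcal A$. Let $\Sigma_n$ be the covariance matrix of the first $n$ variables $y_j=y(\re K^*\eta_j)$. Then $\operatorname{tr}\Sigma_n\to\infty$, and
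\[
\int\exp\Big\{-\frac12\sum_{j\le n}y_j^2\Big\}\mathbf P(\dd y)=\det(1+\Sigma_n)^{-1/2}\le(1+\operatorname{tr}\Sigma_n)^{-1/2}\to0 .
\]
So $\zeta^y$ is almost surely an unbounded functional. Thus there are test vectors $\eta^{(n)}\to0$ on which it equals $\pi$. In the initial representation, the elements of $\mathcal A$ represented by $e^{iR(\eta^{(n)})}$ tend strongly to $1$. Their a posteriori expectations tend to $-1$. This proves Theorem~2.

\section{Decay of the interaction under observation}

From now on $\Gamma=\{t>0\}$. The next estimate says that the interaction in a late region hardly changes the state on which it acts. Its constant does not grow with the volume of the past of that region.

\medskip\noindent\textbf{Proposition 2.}
Let $0<\beta<\alpha-\frac12$. There is $c=c(a,\beta)>0$ such that the following holds for $|g|\le c\lambda^\alpha$. Let $O$ be a rectangle with integer side lengths contained in $\{t\ge T\}$, $T>0$, and let $E$ be its intersection with a past set. Then
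\begin{equation}\label{decay}
\big\|(S(E)-1)\,S_{E^\downarrow\setminus E}\Psi\big\|\le C\,|O|\,T^{-\beta}
\end{equation}
for every initial state, with $C$ depending only on $a$, $\beta$ and $\lambda$.

\medskip\textsc{Proof.}
Put $\nu=\alpha-\beta>\frac12$, and let $P^\sharp$ stand for either $P$ or $P^*$. Define
\[
M(T)=\sup|I|^{-\nu}\,\|P^\sharp(e)S_{e^\downarrow}\Psi\|,
\]
where the supremum is over both choices of $P^\sharp$ and all segments $e=I\times\{v\}\subset\{t\ge T\}$ with $|I|\le1$. By (\ref{bound}), $M(T)\le C_0$. We shall compare $M(T)$ with $M(T/2)$.

\smallskip\emph{The state entering a rectangle.}
Let $Q=I\times J\subset\{t\ge T\}$ with $|I|\le1$. The vector $\Psi_Q=S_{Q^\downarrow\setminus Q}\Psi$ depends only on the noise outside $Q$. For a segment $e'=I'\times\{v_0\}$ with $I'\subset I$, property (i) gives
\[
\Psi_Q=S(E')\,S_{e'^\downarrow}\Psi ,
\]
where the region $E'$ lies outside the strip $\{u\in I'\}$.

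When a vertex operator supported on one side of this strip is exchanged with $P(e')$ and with $P(e')^*$, the two phases are opposite (Appendix~2). Hence $P(e')^*P(e')$ and $P(e')P(e')^*$ commute with $S(E')$, and
\begin{equation}\label{edge}
\|P^\sharp(e')\Psi_Q\|=\|P^\sharp(e')S_{e'^\downarrow}\Psi\|\le M(T)\,|I'|^\nu .
\end{equation}
Thus (\ref{vector}) applies to $\Phi=\Psi_Q$ with $m=M(T)$.

\smallskip\emph{One step back along the light ray.}
Fix a large number $\Lambda$, to be chosen below. Let $e=I\times\{v_1\}\subset\{t\ge T\}$ have length $\ell=|I|\le1$. If $\ell<\Lambda/\lambda T$, then (\ref{bound}) gives
\begin{equation}\label{short}
\ell^{-\nu}\|P^\sharp(e)S_{e^\downarrow}\Psi\|\le C_0(\Lambda/\lambda T)^\beta .
\end{equation}
Otherwise choose $J=(v_0,v_1]$ so that $Q=I\times J$ satisfies $\lambda|Q|=\Lambda$. Then $|J|\le T$, so $Q\subset\{t\ge T/2\}$. Since $S_{e^\downarrow}\Psi=S(Q)\Psi_Q$,
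\begin{equation}\label{step}
\|P^\sharp(e)S_{e^\downarrow}\Psi\|\le\|P^\sharp(e)\Psi_Q\|+C_0\ell^\alpha\|(S(Q)-1)\Psi_Q\| .
\end{equation}
Put $\tilde g=|g|\lambda^{-\alpha}$. By (\ref{vector}) and the equality $\ell^\alpha|J|^\alpha=(\Lambda/\lambda)^\alpha$, the second term in (\ref{step}) is at most
\[
C_1\,\tilde g(1+\tilde g)\,M(T/2)\,\ell^\nu ,
\]
where $C_1$ depends only on $a$, $\nu$ and $\Lambda$.

To estimate the first term we average over the noise in $Q$. By (\ref{split}), $z(u,v_1)$ is the sum of $z(u,v_0)$, a term independent of $u$, and the Brownian motion $z_Q(u,v_1)$. This Brownian motion is independent of $z(\cdot,v_0)$ and of $\Psi_Q$. The random function $e^{iaz_Q(u,v_1)}$ has the correlation kernel
\[
e^{-\sigma|u-u'|}=\int_0^\infty\sigma^2e^{-\sigma l}\int_\R1_{(s,s+l]}(u)\,1_{(s,s+l]}(u')\,\dd s\,\dd l,
\qquad \sigma=\frac{a^2\Lambda}{64\,\ell}.
\]
The map $f\mapsto V_+(e^{iaz(\cdot,v_0)}f)\Psi_Q$ is bounded on $L^2(I)$. Its mean square on an independent random $f$ is therefore determined by the correlation kernel of $f$. The same holds with $V_+^*$. Using (\ref{edge}), and then $1<2\nu<2$, we obtain
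\begin{align*}
\|P^\sharp(e)\Psi_Q\|^2
&\le M(T/2)^2\int_0^\infty\sigma^2e^{-\sigma l}\int_\R\big|I\cap(s,s+l]\big|^{2\nu}\,\dd s\,\dd l\\
&\le M(T/2)^2\,\ell\int_0^\infty\sigma^2e^{-\sigma l}\,l^{2\nu}\,\dd l\\
&\le 2\,(a^2\Lambda/64)^{1-2\nu}M(T/2)^2\,\ell^{2\nu}.
\end{align*}

Choose $\Lambda$ so that $2(a^2\Lambda/64)^{1-2\nu}\le\frac1{16}$, and then $c$ so that $C_1c(1+c)\le\frac14$. For $\tilde g\le c$, the estimates (\ref{short}) and (\ref{step}) give
\[
M(T)\le\max\big\{C_0(\Lambda/\lambda T)^\beta,\ \tfrac12M(T/2)\big\}.
\]
Since $M$ is bounded and $\beta<1$, iteration yields
\begin{equation}\label{M}
M(T)\le C_0(\Lambda/\lambda T)^\beta .
\end{equation}

\smallskip\emph{Summation over cells.}
Cut $O$ into unit squares $Q_j$, numbered in causal order. Put
\[
E_j=E\cap Q_j,\qquad D_j=(E^\downarrow\setminus E)\cup E_1\cup\dots\cup E_{j-1}.
\]
The vector in (\ref{decay}) is $\sum_j(S(E_j)-1)S_{D_j}\Psi$.

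The norm of $(S(E_j)-1)S_D\Psi$ is the same for all past sets $D$ which contain $E_j^\downarrow\setminus E_j$ and do not meet $E_j$. This follows from (i), because the remaining part of $D$ is spacelike to $E_j$. Both $D_j$ and $Q_j^\downarrow\setminus Q_j$ are such sets. So the $j$th term has norm $\|(S(E_j)-1)\Psi_{Q_j}\|$, which is at most $CT^{-\beta}$ by (\ref{vector}), (\ref{edge}) and (\ref{M}). There are $|O|$ terms, and the proposition is proved.

\section{Continuous collapse of the quantum field}

Let $\mathcal B_T$ be the von Neumann algebra generated by the output in the whole strip $0<t\le T$. Define
\[
\omega(k)=\sqrt{k^2-i\lambda/2}=\omega_1+i\omega_2,\qquad \omega_1>0,\quad \omega_2=-\lambda/4\omega_1 .
\]
The pure Gaussian state with the formal wave function $\exp\{-\frac12\langle\phi,\omega\phi\rangle\}$ has the characteristic functional $e^{-p(f)/2}$ on the observables (\ref{datum}), where
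\[
p(f)=\frac1{2\pi}\int\frac{|\hat f_0(k)+i\omega(k)\hat f_1(k)|^2}{2\,\omega_1(k)}\,\dd k .
\]
At $k=0$ this is the stationary state of the particle in \cite{Bel}.

\begin{theorem}
Let $0<a^2<4\pi$ and $0<\beta<\frac12-a^2/8\pi$. There is $c=c(a,\beta)>0$ such that the following holds whenever
\[
|g|\le c\,\lambda^{1-a^2/8\pi}.
\]
For every pair $f=(f_0,f_1)$ of real functions in $C_c^\infty(\R)$, there are a constant $C$ and real square-integrable functions $h_T$, with bounded support in $0<t\le T$, such that
\begin{equation}\label{collapse}
\E\,\Big|\,\E\big[e^{i\phi(T,f)}\,\big|\,\mathcal B_T\big]-\exp\big\{iY(h_T)-\tfrac12p(f)\big\}\Big|\le C\,T^{-\beta}
\end{equation}
for all $T\ge1$ and all initial states $(\psi,\zeta)$. Neither $C$ nor $h_T$ depends on the initial state or on $g$.
\end{theorem}

\textsc{Proof.}
Fix $\beta'\in(\beta,\alpha-\frac12)$, and take $c$ from Proposition~2 for $\beta'$. Let $\tau$ be the integer part of $T^{(\beta'-\beta)/2}$. It is enough to consider large $T$.

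\smallskip\emph{The estimator.}
Regard $\omega$, $\omega_1$, $\omega_2$ as Fourier multipliers in $r$. For $t\le T$ put
\[
Z(t)=e^{i\omega(t-T)}(f_1+if_1'),\qquad f_1'=\omega_1^{-1}(f_0-\omega_2f_1).
\]
Then $(\Box-i\lambda/2)Z=0$ and $-\dot Z(T)=f_0+if_0'$, where $f_0'=\omega_2f_1'-\omega_1f_1$. Substitution gives
\begin{equation}\label{comm}
\langle f_0,f_1'\rangle-\langle f_1,f_0'\rangle=2p(f).
\end{equation}
For $s\ge0$ we have $s^ne^{s\omega_2(k)}\le C_n(1+|k|)^n$. Hence $Z$ and all its derivatives decay faster than any power of the distance from $(T,0)$.

Let $O$ be the rectangle $(T-\tau,T+\tau]^2$ and let $E=O\cap\{t\le T\}$. Choose a real smooth $\chi$ with support in the interior of $O$. We take it equal to $1$ on the concentric square of half the size, with derivatives bounded uniformly in $\tau$. Write $\chi Z=Z_1+iZ_2$ with real $Z_j$, and define
\[
h_j=-\lambda^{-1/2}\,\Box Z_j,\qquad \eta_j=\lambda^{-1/2}(\Box-i\lambda/2)Z_j
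\]
for $t\le T$. These functions are extended by zero to $t>T$. We take $h_T=h_1$. By the decay of $Z$,
\begin{equation}\label{eps}
\varepsilon:=\|\eta_1+i\eta_2\|_2=O(\tau^{-n})\quad\text{for every }n .
\end{equation}

Let $L_j$ be the observable (\ref{datum}) of the linear field $\phi_1$, with the test functions $(-\dot Z_j(T),Z_j(T))$. For large $T$, the function $\chi$ equals $1$ near the supports of $f_0$ and $f_1$ on the line $t=T$. Thus $L_1=\phi_1(T,f)$, and $[L_1,L_2]=2ip$ by (\ref{comm}), where $p=p(f)$. Green's formula gives
\begin{equation}\label{green}
L_j=\xi(Z_j)-\phi_1(\Box Z_j)=Y_1(h_j)+N_j,\qquad N_j=N(\eta_j).
\end{equation}

So the estimation errors $N_j$ involve only the noise in $E$. They have three further properties.
\begin{itemize}
\item They commute with the linear output in $t\le T$, since $L_j$ and $Y_1(h_j)$ do.
\item For the same reason, $[N_1,N_2]=2ip$.
\item By (\ref{shift}), $\varphi_{N_j}=\Gr\Box Z_j=Z_j$ for $t\le T$. By (ii), they therefore commute with $S(E')$ for every region $E'\subset\{0<t\le T\}\setminus E$.
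\end{itemize}

\smallskip\emph{The errors are almost independent of the output.}
The vector $\Phi=S_{E^\downarrow\setminus E}\Psi$ is in the vacuum of the noise in $E$. Hence $\|(N_1+iN_2)\Phi\|=\varepsilon$. Let $B'$ be any contraction which commutes with $N_1$ and $N_2$, and put
\[
\theta(s)=(\Phi|B'e^{isN_1}\Phi).
\]
Write $2N_1=(N_1+iN_2)+(N_1-iN_2)$, and move the second term to the left by means of
\[
e^{isN_1}(N_1-iN_2)=(N_1-iN_2+2isp)\,e^{isN_1}.
\]
This gives $|\theta'(s)+sp\,\theta(s)|\le\varepsilon$. Since $p\ge0$, integration yields
\begin{equation}\label{free}
\big|\big(\Phi\,\big|\,B'(e^{iN_1}-e^{-p/2})\Phi\big)\big|\le\varepsilon .
\end{equation}

\smallskip\emph{Return to the interacting field.}
The left side of (\ref{collapse}) is the supremum, over contractions $B\in\mathcal B_T$, of
\begin{equation}\label{dual}
\big|\big(\Psi\,\big|\,B\,(e^{i\phi(T,f)}e^{-iY(h_T)}-e^{-p/2})\Psi\big)\big| .
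\end{equation}
By Kaplansky's density theorem we may take $B\in\mathcal B_D$, where $D\supset E$ is the past of a long segment of the line $t=T$. Factorise
\[
S_D\Psi=S'S(E)\Phi,\qquad S'=S\big(\Gamma\cap D\setminus E^\downarrow\big).
\]
The operator $S_DBS_D^*$ is a function of the linear output, and $S'$ commutes with $N_1$ and $N_2$. So $B'=S'^*S_DBS_D^*S'$ commutes with them too. By Theorem~1 and (\ref{green}), the quantity (\ref{dual}) equals
\[
\big|\big(S(E)\Phi\,\big|\,B'(e^{iN_1}-e^{-p/2})S(E)\Phi\big)\big| .
\]
By (\ref{free}) and Proposition~2, this is at most
\[
\varepsilon+4\|(S(E)-1)\Phi\|\le\varepsilon+C\tau^2(T-\tau)^{-\beta'} .
\]
In view of (\ref{eps}) and the choice of $\tau$, the right side is $O(T^{-\beta})$. Theorem~3 is proved.

\medskip\noindent\textbf{Remark 1.}
No bound on the energy or on the moments of the initial state is assumed. In particular, a superposition of coherent fields is reduced locally to one Gaussian packet, in a time which does not depend on how far apart those fields are. The expression inside (\ref{dual}) is linear in the state, so (\ref{collapse}) also holds when $\psi$ is replaced by a density operator.

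\medskip\noindent\textbf{Example.}
For $g=0$, Proposition~2 is not needed, and the proof uses only Green's formula and the commutation relations. It therefore applies to the free Klein--Gordon field of any mass $m\ge0$, in any dimension, with any regular initial state. One replaces $\Box$ by $\Box+m^2$, takes $\omega^2=k^2+m^2-i\lambda/2$, and cuts $Z$ off at distance $\tau=T/2$. The error in (\ref{collapse}) is then $O(T^{-n})$ for every $n$.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent\textbf{1.}
We use a chiral version of the representation in \cite{DM}. Put
\[
\varsigma(f,f')=-\frac14\iint f(u)f'(u')\sgn(u-u')\,\dd u\,\dd u' .
\]
Let $X^0$ be the vacuum field on real test functions with zero integral. Its two-point function is the logarithmic term of (\ref{two}). Fix $0\le j\in C_c^\infty(\R)$ with $\int j=1$, and add a canonical pair $[\hat q,\hat p]=i$ in its oscillator ground state. With $\langle f\rangle=\int f$, set
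\[
X(f)=X^0\big(f-\langle f\rangle j\big)+\langle f\rangle\,\hat q+\varsigma(j,f)\,\hat p .
\]
Then $[X(f),X(f')]=i\varsigma(f,f')$, and (\ref{two}) holds.

The functional $\varsigma(j,\cdot)$ is unbounded in the vacuum norm, because $\int_0^1\dd k/k=\infty$. The test functions therefore give a dense real subspace of the one-particle space, and the representation is irreducible.

Replacing $j$ by $j'$ amounts to conjugation by $e^{i\hat pX^0(j'-j)}$ and by a Gaussian phase in $\hat p$. Translations and dilations of $u$ preserve the vacuum of $X^0$ and only change $j$. Hence they are unitarily implemented. The fields $X_\pm$ are two copies of $X$.

\medskip\noindent\textbf{2.}
Put $s=a^2/4\pi=2-2\alpha\in(0,1)$. Let $X_\epsilon$ be $X$ mollified with $j$ at scale $\epsilon$, and let
\[
V^\epsilon(u)=c_j\,\epsilon^{-s/2}e^{iaX_\epsilon(u)}.
\]
The constant $c_j$ is chosen so that the prefactor cancels the logarithmic part of the self-contraction.

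Let $\mathrm D$ be the span of the Weyl operators applied to the vacuum. The Gaussian formula shows that, for $\psi\in\mathrm D$ and $\epsilon,\epsilon'\to0$,
\begin{equation}\label{kern}
\begin{aligned}
(\psi|V^\epsilon(u)^*V^{\epsilon'}(u')\psi)&\to(0+i(u-u'))^{-s}\,n(u,u'),\\
(\psi|V^{\epsilon'}(u')V^\epsilon(u)^*\psi)&\to(0-i(u-u'))^{-s}\,n(u,u').
\end{aligned}
\end{equation}
The same smooth function $n$ occurs in both lines, and $n(u,u)=\|\psi\|^2$. The convergence is locally dominated by the integrable function $C|u-u'|^{-s}$. So for bounded $f$ with bounded support, $V^\epsilon(f)$ and its adjoint converge strongly on $\mathrm D$. We call the limit $V(f)$.

The boundedness of chiral vertex operators of small charge goes back to \cite{BMT}. The following argument adapts the generalised anticommutation relation used on the circle, for example in \cite{TL}. Put $f_k(u)=e^{iku}f(u)$. By (\ref{kern}),
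\begin{multline*}
\int_0^\infty k^{-s}e^{-\epsilon k}\big(\|V(f_k)\psi\|^2+\|V(f_{-k})^*\psi\|^2\big)\,\dd k\\
=C\iint\overline{f(u)}f(u')\,n(u,u')\,\frac1\epsilon\,d\Big(\frac{u-u'}\epsilon\Big)\,\dd u\,\dd u',
\end{multline*}
where $d(y)=\re[(1+iy)^{s-1}(0+iy)^{-s}]$. This function is $O(|y|^{-s})$ at zero and $O(y^{-2})$ at infinity, so it is integrable. Letting $\epsilon\to0$, we obtain
\[
\int_0^\infty k^{-s}\|V(f_k)\psi\|^2\,\dd k\le C\|f\|_2^2\|\psi\|^2 .
\]

Let $f$ be supported in an interval $I$ of length $\ell$. Replace $f$ by $f_{k_0}$ and use the Schwarz inequality. For every real $k_0$ this gives
\[
\int_{k_0}^{k_0+1/\ell}\|V(f_k)\psi\|\,\dd k\le C\ell^{-(1+s)/2}\|f\|_2\|\psi\| .
\]
A smooth cutoff equal to $1$ on $I$ gives $f=\int\mu(k)f_k\,\dd k$, with $|\mu(k)|\le C\ell(1+\ell|k|)^{-2}$. Summing over intervals of length $1/\ell$ yields $\|V(f)\|\le C\ell^{(1-s)/2}\|f\|_2$, which is (\ref{bound}).

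Since the adjoints converge on the dense set $\mathrm D$, any strong limit of $V^\epsilon(f)\psi$ equals $V(f)\psi$, even for $\psi\notin\mathrm D$. The following relations therefore pass from $V^\epsilon$ to $V$.
\begin{itemize}
\item A Weyl operator which displaces $X$ by a continuous function $\varphi$ multiplies $V(u)$ by $e^{ia\varphi(u)}$.
\item The affine map $u\mapsto e^\vartheta u+u_0$ takes $V(u)$ to $e^{\vartheta s/2}V(e^\vartheta u+u_0)$.
\item If $f$ is supported to the right of $f'$, then
\[
V(f)V(f')=e^{ia^2/4}V(f')V(f),\qquad V(f)V(f')^*=e^{-ia^2/4}V(f')^*V(f).
\]
\end{itemize}

\medskip\noindent\textbf{3.}
For a bounded kernel $\kappa$ with bounded support, (\ref{kern}) defines
\[
\mathbf V(\kappa)=\iint\kappa(u,v)V_+(u)V_-(v)\,\dd u\,\dd v
\]
on $\mathrm D\otimes\mathrm D$. It is continuous under bounded almost everywhere convergence of kernels supported in a fixed bounded set. We need a two-parameter estimate of Young's type; compare \cite{Tow}.

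Fix $\frac12<\nu\le\alpha$ and $1-\nu<\gamma<\frac12$. Map $Q=I\times J$ affinely onto the unit square. Let $\|\kappa\|_Q$ be the least $b$ such that
\begin{itemize}
\item $|\kappa|\le b$;
\item the increments of $\kappa$ in one variable are at most $b|\Delta u|^\gamma$ and $b|\Delta v|^\gamma$;
\item its rectangular increments are at most $b|\Delta u\,\Delta v|^\gamma$.
\end{itemize}
This norm does not increase on subrectangles, and it is submultiplicative up to a constant. For real $\kappa$ we have $\|e^{i\kappa}\|_Q\le C(1+\|\kappa\|_Q)^2$. The functions $\varphi_L$ have finite norm by the Schwarz inequality. By the two-parameter Kolmogorov criterion, all moments of $\|z_Q\|_Q$ are bounded in terms of $\gamma$ and $\lambda|Q|$.

Let $e_+(u)$ and $e_-(v)$ be measurable functions of modulus one. Suppose that $\|V_+(e_+1_{I'})\Phi\|\le m|I'|^\nu$ for all intervals $I'\subset I$. We claim that, for every region $E$,
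\begin{align}
\|\mathbf V(\kappa e_+e_-1_{E\cap Q})\|&\le C\|\kappa\|_Q\,|Q|^\alpha,\label{op}\\
\|\mathbf V(\kappa e_+e_-1_{E\cap Q})\Phi\|&\le C\,m\,\|\kappa\|_Q\,|I|^\nu|J|^\alpha .\label{vec}
\end{align}

First let $E\supset Q$. Let $\kappa_{ln}$ be the step function which takes the lower corner values of $\kappa$ on the $2^l\times2^n$ grid. Taking successive differences in $l$ and in $n$ writes $\kappa$ as a double series. Its $(l,n)$ term is constant on the cells of that grid, and is bounded by $C\|\kappa\|_Q2^{-(l+n)\gamma}$. By (\ref{bound}), it contributes at most
\[
C\,m\,\|\kappa\|_Q\,|I|^\nu|J|^\alpha\;2^{l(1-\gamma-\nu)}\,2^{n(1-\gamma-\alpha)}
\]
to (\ref{vec}), and this is summable. The same computation with operator norms and $\nu=\alpha$ gives (\ref{op}).

Now take the $2^n\times2^n$ grid and a past set $D$. On each diagonal of causally successive cells, at most one cell has an interior which meets both $D$ and its complement. So there are fewer than $2^{n+1}$ such boundary cells. It follows that, up to a null set, $E\cap Q$ is a disjoint union of dyadic cells, with $O(2^n)$ cells of generation $n$. Since $\sum_n2^{n(1-\nu-\alpha)}<\infty$, both estimates hold for every $E$.

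The same proof applies to the adjoints. It also applies when $e_\pm$ and $\Phi$ depend on a random parameter, with vector norms taken in mean square.

\medskip\noindent\textbf{4.}
The construction of $S(E)$ is a two-parameter form of noncommutative sewing \cite{FPM}. Let $E\subset Q$. By (\ref{split}) and (\ref{op}), every subrectangle $c$ satisfies
\[
\|A(E\cap c)\|\le b_c:=b\,(|c|/|Q|)^\alpha,\qquad b=C|g|\,\|e^{iaz_Q}\|_Q\,|Q|^\alpha .
\]
At spacelike separation the exchange phases of $V_+$ and $V_-$ cancel, so the actions of spacelike regions commute. Order the cells of a grid by their two indices. Incomparable cells are spacelike. Hence all total orderings compatible with this order give the same product (\ref{prod}).

For bounded self-adjoint operators, $\|e^{iA}e^{iA'}-e^{i(A+A')}\|\le\|A\|\|A'\|$. If $c$ is cut into $n\ge2$ parallel strips, two neighbouring strips occupy at most the fraction $2/(n-1)$ of it. Merging them changes the product by at most $b_c^2(2/(n-1))^{2\alpha}$. This is summable in $n$, because $2\alpha>1$.

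For an arbitrary grid of $c$, merge first within each column and then merge the columns. This shows that its product differs from $e^{iA(E\cap c)}$ by at most $Cb_c^2$. Refining a grid of $Q$ therefore changes (\ref{prod}) by at most $C\sum_cb_c^2$, which tends to zero with the mesh. So $S(E)$ exists and is unitary, and
\begin{equation}\label{local}
\|S(E\cap c)-1-iA(E\cap c)\|\le Cb_c^2,\qquad \|S(E\cap c)-1\|\le Cb_c .
\end{equation}
The second bound follows from the first when $b_c\le1$, and from unitarity otherwise.

For the factorisation in (i), use the $2^n\times2^n$ grid. Order the cells inside $D$ first, then the boundary cells, then those outside $D$. Deleting the boundary cells from the three products costs $O(2^n4^{-n\alpha})$, which tends to zero. The commutation in (i) is inherited from the actions.

Property (ii) follows from the displacement relation in Appendix~2 and from the fact that $e^{iw(h)}$ translates $\xi$ by $\sqrt\lambda\,h$.

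\medskip\noindent\textbf{5.}
We use Young's theorem \cite{You} in its Banach space form. Let $G$ and $H$ be H\"older functions of order $\alpha>\frac12$ on $[0,1]$, with seminorms $[G]$ and $[H]$, paired by a contractive bilinear product. Then the Riemann--Stieltjes sums converge, and
\begin{equation}\label{young}
\Big\|\int_v^{v'}G\,\dd H\Big\|\le C\,(\sup\|G\|+[G])\,[H]\,|v'-v|^\alpha .
\end{equation}
Rescale $J$ to $[0,1]$. Let $E_v$ be the part of $E$ whose second null coordinate is at most $v$, and put $A_v=A(E_v)$ and $S_v=S(E_v)$. By (\ref{local}), the functions $S_v$ and $S(E\setminus E_v)$ have H\"older seminorms at most $Cb$.

A telescoping sum and (\ref{local}) give
\[
(S(E)-1)\Phi=i\int_0^1S(E\setminus E_v)\,\dd(A_v\Phi).
\]
To prove (iv), fix the noise in $Q$ and take mean squares over the noise outside $Q$. Apply (\ref{vec}) and its adjoint version to the strips $I\times J'$, with $\kappa=e^{iaz_Q}$ and $e_+=e^{iaz(\cdot,v_0)}$. This gives
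\[
[A\Phi]\le C\,m\,|g|\,\|e^{iaz_Q}\|_Q\,|I|^\nu|J|^\alpha .
\]
By (\ref{young}), $\|(S(E)-1)\Phi\|\le C(1+b)[A\Phi]$. Squaring and averaging over the noise in $Q$ gives (\ref{vector}).

For (iii), mark with a tilde the objects built from $z+s\varphi$, where $|s|\le1$. Telescoping again,
\[
S_v^*\widetilde S_v-1=i\int_0^vS^*\,\dd(\widetilde A-A)\,\widetilde S .
\]
Since $\|e^{ias\varphi}-1-ias\varphi\|_Q=O(s^2)$, the estimate (\ref{op}) gives $\widetilde A-A=-sA'+O(s^2)$ in H\"older norm. Here $A'_v=ga\int_{E_v}\varphi\sin a\phi_1\,\dd x$. By (\ref{young}), $\widetilde S-S=O(s)$ in H\"older norm, and hence
\[
S(E)^*\widetilde S(E)=1-is\int_0^1S_v^*\,\dd A'_v\,S_v+O(s^2).
\]
All the constants are polynomial in $\|z_Q\|_Q$. This proves (iii) and completes the proof of Proposition~1. It also identifies the last integral, for $E=D\cap\Gamma$, with the force $F(1_D\varphi)$.

\begin{thebibliography}{99}

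\bibitem{Bel} V. P. Belavkin, \emph{Quantum diffusion, measurement and filtering}, I and II, Probability Theory and its Applications \textbf{38} (1993), 742--757, and \textbf{39} (1994), 640--658.

\bibitem{BDK} A. Bassi, D. D\"urr and M. Kolb, \emph{On the long time behavior of stochastic Schr\"odinger evolutions}, arXiv:0811.1877.

\bibitem{Dio} L. Di\'osi, \emph{Relativistic theory for continuous measurement of quantum fields}, Phys. Rev. A \textbf{42} (1990), 5086--5092.

\bibitem{GGP} G. C. Ghirardi, R. Grassi and P. Pearle, \emph{Relativistic dynamical reduction models: general framework and examples}, Found. Phys. \textbf{20} (1990), 1271--1316.

\bibitem{Pea} P. Pearle, \emph{How stands collapse II}, arXiv:quant-ph/0611212.

\bibitem{Myr} W. C. Myrvold, \emph{Relativistic Markovian dynamical collapse theories must employ nonstandard degrees of freedom}, Phys. Rev. A \textbf{96} (2017), 062116.

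\bibitem{Bed} D. J. Bedingham, \emph{Relativistic state reduction dynamics}, arXiv:1003.2774.

\bibitem{Til} A. Tilloy, \emph{Interacting quantum field theories as relativistic statistical field theories of local beables}, arXiv:1702.06325.

\bibitem{GDC} A. Gundhi, L. Di\'osi and M. Carlesso, \emph{Towards relativistic generalization of collapse models}, arXiv:2507.06954.

\bibitem{Pic} N. Piccione, \emph{A flash-based relativistic collapse model for quantum fields}, arXiv:2610.10980.

\bibitem{FV} C. J. Fewster and R. Verch, \emph{Quantum fields and local measurements}, Commun. Math. Phys. \textbf{378} (2020), 851--889.

\bibitem{MRB} Y. Minoguchi, P. Rabl and M. Buchhold, \emph{Continuous Gaussian measurements of the free boson CFT: a model for exactly solvable and detectable measurement-induced dynamics}, arXiv:2108.04256.

\bibitem{BR} D. Bahns and K. Rejzner, \emph{The quantum sine-Gordon model in perturbative AQFT}, Commun. Math. Phys. \textbf{357} (2018), 421--446.

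\bibitem{BFR} D. Bahns, K. Fredenhagen and K. Rejzner, \emph{Local nets of von Neumann algebras in the sine-Gordon model}, Commun. Math. Phys. \textbf{383} (2021), 1--33.

\bibitem{BDR} A. Bonicelli, C. Dappiaggi and P. Rinaldi, \emph{On the stochastic sine-Gordon model: an interacting field theory approach}, Commun. Math. Phys. \textbf{405} (2024).

\bibitem{DPD} G. Da Prato and A. Debussche, \emph{Strong solutions to the stochastic quantization equations}, Ann. Probab. \textbf{31} (2003), 1900--1916.

\bibitem{Sha} D. Shale, \emph{Linear symmetries of free boson fields}, Trans. Amer. Math. Soc. \textbf{103} (1962), 149--167.

\bibitem{DM} J. Derezi\'nski and K. A. Meissner, \emph{Quantum massless field in $1+1$ dimensions}, Lecture Notes in Phys. \textbf{690}, Springer, 2006, 107--127.

\bibitem{BMT} D. Buchholz, G. Mack and I. Todorov, \emph{The current algebra on the circle as a germ of local field theories}, Nucl. Phys. B Proc. Suppl. \textbf{5B} (1988), 20--56.

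\bibitem{TL} V. Toledano Laredo, \emph{Fusion of positive energy representations of $L\mathrm{Spin}_{2n}$}, Ph.D. thesis, University of Cambridge, 1997.

\bibitem{Tow} N. Towghi, \emph{Multidimensional extension of L. C. Young's inequality}, J. Inequal. Pure Appl. Math. \textbf{3} (2002), article 22.

\bibitem{FPM} D. Feyel, A. de La Pradelle and G. Mokobodzki, \emph{A non-commutative sewing lemma}, Electron. Commun. Probab. \textbf{13} (2008), 24--34.

\bibitem{You} L. C. Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math. \textbf{67} (1936), 251--282.

\end{thebibliography}

\end{document}
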